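# Causal Discovery from Subsampled Time Series at the Fully Observed Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Many systems are recorded less often than their variables interact, so each observed transition hides several causal steps. Earlier work asks whether the causal structure remains identifiable. We determine how fast it can be learned. We study autoregressions whose mechanism is an unknown bounded measurable function. We allow feedback cycles, dependent noise coordinates, and an unknown random number of steps between observations. Under an observability condition, we prove a reverse data-processing inequality: up to symmetries of the observed chain, the distance between two one-step mechanisms is at most a constant times the distance between their observed transition kernels. As a result, an $s$-smooth mechanism with at most $q$ parents per variable can be estimated with squared error $O(n^{-2s/(2s+q)})$. This rate is optimal even when all hidden steps are revealed. For Gaussian noise and any graph with self-loops, an open dense set of models is observable and has no symmetry. Under further conditions, the noise density can also be nonparametric.

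## 1 Introduction

Measurements in medicine, neuroscience and economics are often slower than the processes they record. The hidden states between two measurements then act as mediators and confounders. A method for such *subsampled* data must undo their effect, and it must do so from a finite sample.

**Example 1.1.** A standard model for interacting brain regions or genes is
$$X(t)=W\tanh(VX(t-1)+c)+N(t).$$
Such networks contain feedback, and their noise coordinates may be correlated. The number of causal steps between two measurements is unknown and may vary. We would like to recover the one-step mechanism without knowing its functional form.

Existing results mostly concern identification. Linear models are treated in [2, 3, 4], and constraint-based methods return an equivalence class of graphs [5, 6, 7]. Our starting point is the work of Liu, Sun, Hu and Wang [1], who address general structural equations by using later observations as proxies for hidden variables. Their argument uses acyclicity of the summary graph, targets only the graph, and gives no finite-sample guarantee. Single-proxy equations of this kind also do not always separate an edge from its absence [8]. For finite chains with known forbidden transitions, Barsotti et al. [9] obtain a root-$n$ estimator under unknown random gaps.

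We know of no convergence rate for nonparametric mechanisms, and there are reasons to expect a poor one. Removing a hidden Gaussian step is a deconvolution, which normally has logarithmic rates. For scalar diffusions, low-frequency sampling provably worsens the minimax exponent [10].

We show that in discrete time the exponent is unchanged. The one-step kernel commutes with the observed kernel, a fact used for estimation in [9, 11]. Our observation is that, for an autoregression, the commutation equation is well posed. One side depends on the mechanism pointwise, while the other depends on it through a compact operator. The solutions are the symmetries of the observed chain, and every solution of the linearized equation integrates to a flow of symmetries. This gives a Lipschitz bound for the inverse problem, with no smoothness or sparsity assumption on the mechanism.

In Example 1.1, with Gaussian noise and a fixed unknown gap, our results apply to all invertible $W$ and $V$. The remaining ambiguity is a finite group.

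The paper makes three contributions.

1. We identify the mechanism up to symmetry, allowing feedback, unknown gaps and unknown noise.
2. We prove that this identification is Lipschitz stable against all measurable competitors.
3. We estimate the mechanism at the fully observed minimax rate. In the absence of symmetry, we also recover the graph and the subsampling factor.

Section 2 gives the setting, and Section 3 the identification and stability results. Section 4 presents the estimator, and Section 5 verifies the assumptions on concrete models. Section 6 concludes. All proofs are in the appendix.

## 2 Preliminary

For a kernel $A$, we write $A(x)$ for the measure $A(x,\cdot)$, $\sigma A$ for its action on a measure, and $Au$ for its action on a function. A map $f$ defines the kernel $[f](x)=\delta_{f(x)}$, so $\sigma[f]$ is the image of $\sigma$ under $f$. The norm $\|\cdot\|$ is total variation (the $L^1$ norm of a density), and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

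**Time series model.** The state space is a Borel set $\mathcal X\subseteq\mathbb R^d$ with a $\sigma$-finite measure $\lambda$. Let $D\subset\mathbb R^d$ be a compact box with nonempty interior. The process follows
$$Z(t)=f(X(t-1)),\qquad X(t)\sim B_\theta(Z(t)).\tag{1}$$
The *mechanism* $f:\mathcal X\to D$ is Borel. We call $Z(t)$ the *signal* and $B=B_\theta$ the *channel*.

The main case is additive noise, $X(t)=f(X(t-1))+N(t)$. There we always take $N(t)$ to have a positive continuous density $\nu$ on $\mathbb R^d$, normalized so that each coordinate has median zero.

**Assumption 2.1 (Channel).** The parameter $\theta$ ranges over a compact metric space $\Theta$, with distance $|\theta-\theta'|$. Each $B_\theta(z)$ has a positive $\lambda$-density $b_\theta(z,\cdot)$, and $(\theta,z)\mapsto B_\theta(z)$ is continuous in total variation. For each $\theta$, the functions $B_\theta u$ with $u$ bounded include a dense subset of $C^1(D)$.

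This is assumed throughout. The last condition says that $X(t)$ is a complete proxy for $Z(t)$. In particular, $\sigma B=0$ implies $\sigma=0$ for signed measures $\sigma$ on $D$. The condition is automatic for additive noise (Appendix A.1).

The one-step kernel is $P=[f]B$. By positivity and compactness,
$$\rho:=\tfrac12\max_{\theta,z,z'}\|B_\theta(z)-B_\theta(z')\|<1.$$
Hence $P$ contracts measures of mass zero by the factor $\rho$. It has a unique invariant law $\pi$, which is equivalent to $\lambda$. Let $\mu=\pi[f]$ and $\mathcal Z=\operatorname{supp}\mu$, so that $\pi=\mu B$. After a change on a null set, $f$ takes values in $\mathcal Z$.

**Subsampling.** We observe the stationary process at times separated by i.i.d. gaps, independent of the process, with law $p$ on $\{1,2,\dots\}$. Neither the gaps nor $p$ are observed. Ordinary subsampling with factor $k$ is the case $p=\delta_k$. For compactness, we also allow $p(\infty)>0$, with $P^\infty(x)=\pi$.

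The observations $Y_0,Y_1,\dots$ form a Markov chain with kernel $K=\sum_jp(j)P^j$. Put
$$R=\sum_jp(j)P^{j-1},\qquad H=BR,\qquad S=H[f].$$
Then
$$K=PR=RP=[f]H,\qquad BK=SB.\tag{2}$$
The kernel $S$ sends the signal behind one observation to the signal behind the next. Both $K$ and $S$ contract measures of mass zero by $\rho$, and their invariant laws are $\pi$ and $\mu$. Also $S(z)\ll\mu$ for every $z\in D$.

A *model* is a triple $m=(f,\theta,p)$. We write $m_n\to m$ if $f_n\to f$ in $\pi$-probability, $\theta_n\to\theta$, and $p_n(j)\to p(j)$ for every finite $j$.

**Graph terminologies.** The *summary graph* has an edge $i\to j$ unless $f_j$ agrees almost everywhere with a function that does not depend on $x_i$. Cycles are allowed.

**Observability and symmetry.** Our main assumption is that different signals remain distinguishable one observation later.

**Assumption 2.2 (Observability).** There is $c>0$ such that $\|S(z)-S(z')\|\ge c|z-z'|$ for all $z,z'\in D$.

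**Definition 2.3 (Symmetry).** A symmetry is a continuous map $\psi:\mathcal Z\to D$ such that $S(\psi(z))=S(z)[\psi]$ for all $z\in\mathcal Z$. We write $\mathcal G$ for the set of symmetries.

*Remark 2.4.* By (2), $K$ and $B$ determine $S$, and hence both observability and $\mathcal G$. Symmetries can cause real ambiguity. If $k$ is even, two independent copies of one process cannot be distinguished from two copies that exchange states at every step.

**Noise.** Stability needs a smooth channel and one of two ways to identify it.

**Assumption 2.5 (Smooth channel).** The map $z\mapsto B_\theta(z)$ is $C^2$ in total variation, with derivatives jointly continuous in $(\theta,z)$. For some $\eta>0$,
$$\sup_{|\theta-\theta'|\le\eta}\ \sup_{z,z'\in D}\int\frac{b_{\theta'}(z,y)^2+|\nabla_zb_{\theta'}(z,y)|^2}{b_\theta(z',y)}\,\lambda(dy)<\infty.$$

**Assumption 2.6 (Parametric noise).** The set $\Theta$ is a convex subset of a Euclidean space, and $(\theta,z)\mapsto B_\theta(z)$ is $C^2$. For probability measures $\sigma,\sigma'$ on $D$ and continuous $w:D\to\mathbb R^d$:

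- (a) $\sigma B_\theta=\sigma'B_{\theta'}$ implies $\theta=\theta'$.
- (b) $\int\{a\cdot\partial_\theta B_\theta(z)+w(z)\cdot\nabla B_\theta(z)\}\,\sigma(dz)=0$ implies $a=0$.

We call $K$ *complete* if, for bounded $u$, $Ku=0$ a.e. implies $u=0$ a.e.

**Assumption 2.7 (Nonparametric noise).** The noise is additive, and $\Theta$ is a set of densities with the $L^1$ distance. The true model satisfies:

- (a) $K$ is complete.
- (b) $f$ is constant on some set of positive measure, as happens when it saturates.
- (c) $z\mapsto B_{\nu'}(z)K$ is injective on $D$ for every $\nu'\in\Theta$.

We use two running examples.

- The *Gaussian family* consists of the laws $N(0,\Sigma)$, where $\Sigma$ ranges over all symmetric, or all diagonal, matrices with spectrum in a fixed nondegenerate compact interval of $(0,\infty)$. It satisfies Assumptions 2.5 and 2.6. So does the non-additive channel of independent Poisson counts with means $z_i$, when $D\subset(0,\infty)^d$.
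- The *analytic family* consists of the median-zero densities $\nu_0e^a$. Here $\nu_0$ is the product logistic density, and $a$ extends holomorphically to a fixed tube around $\mathbb R^d$ with a fixed bound. This family is infinite-dimensional and satisfies Assumption 2.5.

## 3 Structural identifiability

We proceed in three stages. Proposition 3.1 solves the commutation equation. Proposition 3.2 identifies the noise, and with it the mechanism. Theorem 3.3 shows that the identification is Lipschitz stable.

**Proposition 3.1 (Commuting mechanisms).** *Under Assumption 2.2, $\mathcal G$ is a compact group of $\mu$-preserving isometries of $\mathcal Z$ for the metric $\|S(z)-S(z')\|$. For a Borel map $g:\mathcal X\to D$, the kernel $[g]B$ commutes with $K$ almost everywhere if and only if $g=\psi\circ f$ almost everywhere for some $\psi\in\mathcal G$.*

The gap law does not appear in the commutation equation, which is why it can be left unknown.

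**Proposition 3.2 (Identifiability).** *Let $m=(f,\theta,p)$ be observable, and let $m'=(g,\theta',p')$ have the same observed law. Suppose that either*

1. *Assumption 2.6 holds, or*
2. *both models have additive noise, with otherwise arbitrary densities, and $K$ is complete.*

*Then the channels coincide, and $g=\psi\circ f$ a.e. for some $\psi\in\mathcal G$. If $\mathcal G$ is trivial and both gaps are deterministic, the subsampling factors also coincide.*

Identifiability alone permits arbitrarily slow learning. To obtain a rate, we compare the two quantities
$$\Delta(m,m')^2=\int\|K(x)-K'(x)\|^2\,\pi(dx),\qquad \operatorname{dist}(m,m')=\min_{\psi\in\mathcal G}\|g-\psi\circ f\|_\pi+|\theta'-\theta|,$$
where $\pi$ and $\mathcal G$ belong to $m$.

If the gap laws agree and have mean $\bar k$, telescoping $P'^j-P^j$ gives $\Delta\le C\bar k(\|g-f\|_\pi+|\theta'-\theta|)$. This is the usual direction of data processing. Our main result reverses it.

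**Theorem 3.3 (Reverse data processing).** *Let $m$ satisfy Assumptions 2.2 and 2.5, and either Assumption 2.6 or Assumption 2.7.*

1. *There is $C<\infty$ such that*
$$\operatorname{dist}(m,m')\le C\,\Delta(m,m')\tag{3}$$
*for every Borel mechanism $g:\mathcal X\to D$, every $\theta'\in\Theta$ and every gap law $p'$.*
2. *Suppose Assumption 2.6 holds and $\mathcal G$ is trivial. Then all models in a neighborhood $\mathcal U$ of $m$ are observable, have trivial symmetry group, and satisfy (3) with a common constant.*

Neither $f$ nor $g$ needs to be continuous. In particular, subsampling does not attenuate fine features of a mechanism by more than a fixed factor. The next result shows that some form of observability is necessary, and that this factor must grow exponentially with $k$.

**Proposition 3.4 (The cost of subsampling).** *Take the Gaussian family and $p=\delta_k$. If $\mathcal G$ is trivial and (3) holds with constant $C$, then*
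$$|z-z'|\le C\|H(z)-H(z')\|\le 2C\rho^k\qquad(z\in\mathcal Z,\ z'\in D).$$

## 4 Discovery algorithm

By Theorem 3.3, any model that fits the observed kernel has an accurate mechanism. We fit the kernel by penalized likelihood, in the manner of Barron and Cover [12].

To extract a graph in the Gaussian or analytic family, fix an isotropic Gaussian law $\gamma$ narrow enough that $\gamma\le C\pi$ for all models. The *strength* $\tau_{ij}(f)$ is the $L^2(\gamma)$ distance from $f_j$ to the functions not depending on $x_i$. It is positive exactly when $i\to j$.

**Algorithm 1 (Recover the mechanism and the summary graph).**

*Input:* observations $Y_0,\dots,Y_n$; a finite list of models $m_i$ with weights $\ell_i$ satisfying $\sum_ie^{-\ell_i}\le1$; a threshold $\tau>0$.

1. Choose $\hat m=(\hat f,\hat\theta,\hat p)$ from the list to maximize $\sum_{t=1}^n\log K_i(Y_{t-1},Y_t)-\kappa\ell_i$, where $K_i(x,y)$ is the transition density.
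2. Draw $i\to j$ when $\tau_{ij}(\hat f)>\tau$.

Write $\mathrm{KL}(P\|P')=\int\mathrm{KL}(P(x)\|P'(x))\,\pi(dx)$.

**Theorem 4.1 (Oracle inequality).** *There is a choice of $\kappa$, depending only on $\rho$, with the following property. If $m$ satisfies the hypotheses of Theorem 3.3 and has finite mean gap $\bar k$, then*
$$\mathbb E\big[\operatorname{dist}(m,\hat m)^2+\Delta(m,\hat m)^2\big]\le C\min_i\Big\{\bar k\,\mathrm{KL}(P\|P_i)+\mathrm{KL}(p\|p_i)+\frac{1+\ell_i}{n}\Big\}.$$
*The constant $C$ depends only on $\rho$ and the constant in (3).*

Apart from the gap term, the right side is a multiple of the usual bound for the fully observed problem. So any rate obtained from that bound, for any class of mechanisms, carries over to subsampled data.

For a concrete case, let $\mathcal F$ contain the mechanisms whose coordinates each depend on at most $q$ variables ($1\le q\le d$) and have $s$-Hölder norm at most $L$. Let $\mathcal M$ contain the models with $f\in\mathcal F$ and $\sum_jp(j)e^{\alpha j}\le M$, for fixed $\alpha,M>0$. Put $r_n=n^{-s/(2s+q)}$.

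**Corollary 4.2 (The fully observed rate).** *Take the Gaussian or the analytic family. There are lists for Algorithm 1 such that the following holds for every $m\in\mathcal M$ satisfying the hypotheses of Theorem 3.3.*

1. *$\mathbb E\operatorname{dist}(m,\hat m)^2\le Cr_n^2$.*
2. *Suppose $\mathcal G$ is trivial. If every edge has strength above $2\tau$, the output graph is wrong with probability at most $Cr_n^2/\tau^2$. If the gap is known to be deterministic, its value $k$ can be estimated with error probability at most $Cr_n^2$.*
3. *In the Gaussian family with trivial $\mathcal G$, the bound in part 1 is uniform over $\mathcal U\cap\mathcal M$. Suppose also that the Hölder norms of $f$ are below $L$ and $\mathcal Z\subset\operatorname{int}D$. Then, for large $n$, every estimator of $f$ has worst-case squared $L^2(\pi)$ risk at least $cr_n^2$ on $\mathcal U\cap\mathcal M$. This remains true if it is given $\theta$, the gaps and all hidden states.*

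## 5 Examples

### 5.1 Recurrent networks

For analytic noise, observability holds as soon as the mechanism is one-to-one over some set of positive measure.

**Proposition 5.1.** *Take the Gaussian or the analytic family, and $p=\delta_k$ with $k$ finite. Suppose $f^{-1}(f(x))=\{x\}$ for all $x$ in a Borel set of positive measure.*

1. *Assumptions 2.2 and 2.7(c) hold. If $\mathcal Z$ has interior points and the Fourier transform $\hat\nu$ has no real zeros, then $K$ is complete.*
2. *If $\mathcal Z$ is a $d$-dimensional convex polytope, then $\mathcal G$ acts faithfully on its vertices. So $\mathcal G$ is finite, and it is trivial when the numbers $\|S(z)-\mu\|$ at the vertices are distinct.*

In Example 1.1 with $W$ and $V$ invertible, $f$ is injective and $\mathcal Z$ is a parallelotope. Theorem 3.3 therefore applies to every such network with Gaussian noise, for every $k$.

Now replace $\tanh$ by a continuous activation that increases strictly on a bounded interval and is constant on each side of it. Then Assumption 2.7(b) holds as well. The noise density can thus be an unknown member of the analytic family, provided the true $\hat\nu$ has no real zeros.

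### 5.2 Arbitrary graphs with self causation

The self causation assumption of [1] is enough to make our conditions generic.

**Proposition 5.2.** *Take the Gaussian family. Fix a gap law with $p(\infty)=0$ and any directed graph containing all self-loops. Consider the pairs $(f,\Sigma)$ in which each $f_j$ depends only on the parents of $j$. Those that are observable and have trivial $\mathcal G$ form an open dense set.*

This set contains smooth mechanisms with bounded derivatives, since it is open and such mechanisms are dense.

## 6 Conclusion

For observable autoregressions, recovering the one-step mechanism from subsampled data is a well-posed inverse problem up to symmetry. Subsampling changes the constant in the risk but leaves the minimax exponent unchanged. This holds with feedback and with unknown random gaps.

**Limitation and future work.** Model (1) requires the past to act through a bounded finite-dimensional signal, so it does not contain every structural equation considered in [1]. The constant in (3) comes from compactness, and we have no upper bound matching Proposition 3.4. For nonparametric noise, our bound is pointwise in the true model. Algorithm 1 searches a large list, and we make no claim about its computational efficiency or empirical performance.

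# Appendix

We write $e_\xi(z)=e^{i\xi\cdot z}$ and $\hat\nu(\xi)=\int e_\xi\,d\nu$. Convergence in probability refers to $\pi$.

## A Preliminary

### A.1 The examples of channels

For additive noise, $Be_\xi=\hat\nu(\xi)e_\xi$, and $\hat\nu\neq0$ near the origin. A continuous functional on $C^1(D)$ that kills these functions kills all polynomials, as we see by differentiating in $\xi$. It is therefore zero, which gives the density condition of Assumption 2.1. For Poisson counts, the functions $Bu$ include every polynomial times $e^{-\sum z_i}$.

Assumption 2.5 follows by direct integration for the Gaussian and Poisson channels. In the analytic family, $\nu(y-z)$ is bounded above and below by multiples of $\nu_0(y)$. By Cauchy's estimates, each of its derivatives is bounded by a multiple of $\nu_0(y)$. Montel's theorem and dominated convergence give compactness and joint continuity.

For Poisson counts, $\Theta$ is a point, so Assumption 2.6 is immediate. For the Gaussian family, the log-Laplace transform of $\sigma B_\Sigma$ is $\frac12\xi^\top\Sigma\xi+O(|\xi|)$, which gives (a). Taking Laplace transforms in (b) gives
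$$\tfrac12\xi^\top a\xi\int e^{\xi\cdot z}\,d\sigma=-\int\xi\cdot w(z)\,e^{\xi\cdot z}\,d\sigma.$$
Thus $\xi^\top a\xi=O(|\xi|)$, and the symmetric matrix $a$ is zero.

### A.2 Continuity and smoothing

**Lemma A.1.** *Let $m_n\to m$. Then $\|\pi_n-\pi\|\to0$. Moreover, $\sigma P_n\to\sigma P$, $\sigma R_n\to\sigma R$ and $\sigma K_n\to\sigma K$, uniformly for $\sigma$ in compact subsets of $L^1(\lambda)$. Consequently $K_n(x)\to K(x)$ in probability. Under Assumption 2.5, $\theta_n'\to\theta'$ implies $B_{\theta_n'}K_n\to B_{\theta'}K$ in $C^1(D;L^1)$.*

*Proof.* For $\sigma\in L^1(\lambda)$,
$$\|\sigma P_n-\sigma P\|\le\int\|B_{\theta_n}(f_n)-B_\theta(f)\|\,d|\sigma|\to0.$$
By induction, $\sigma P_n^j\to\sigma P^j$. The uniform bound $\|P_n^j(x)-\pi_n\|\le2\rho^j$ then gives $\pi_n\to\pi$ and lets us sum over $j$. Strong convergence of contractions is uniform on compact sets. The last two claims follow because the channels, and their first derivatives when Assumption 2.5 holds, form compact subsets of $L^1$. ∎

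**Lemma A.2.** *Under Assumption 2.5, there is $C$ such that $\|B_{\theta'}u\|_{C^1(D)}\le C\|u\|_\pi$ for all models $(f,\theta,p)$, all $\theta'$ with $|\theta'-\theta|\le\eta$, and all bounded $u$.*

*Proof.* Since $\pi=\mu B_\theta$, Jensen's inequality gives $1/\pi(y)\le\int b_\theta(z',y)^{-1}\mu(dz')$. Now apply Cauchy–Schwarz to $B_{\theta'}u$ and its gradient. ∎

## B Structural identifiability

### B.1 Proof of Proposition 3.1: Commuting mechanisms

Let $\psi\in\mathcal G$. Integrating its defining equation against $\mu$ shows that $\mu[\psi]$ is invariant for $S$. Hence $\mu[\psi]=\mu$, and so $\psi(\mathcal Z)=\mathcal Z$.

Taking images does not increase total variation, so $\psi$ is nonexpanding for the metric $\|S(z)-S(z')\|$. A nonexpanding surjection of a compact metric space is an isometry [13, Theorem 1.6.15]. The defining equation is preserved by composition, inversion and uniform limits. So $\mathcal G$ is a closed subgroup of a compact isometry group.

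By (2), $[g]BK=[g]SB$ and $K[g]B=[f]H[g]B$. Cancelling $B$, commutation is equivalent to
$$S(g(x))=H(f(x))[g]\quad\text{for a.e. }x.\tag{4}$$
If $g=\psi\circ f$ with $\psi\in\mathcal G$, this holds by definition.

Conversely, assume (4). The continuous map $z\mapsto H(z)[g]$ takes values in the compact set $S(D)$ for $\mu$-almost every $z$, hence for all $z\in\mathcal Z$. The map $S$ is a homeomorphism from $D$ onto $S(D)$. Thus $\psi(z)=S^{-1}(H(z)[g])$ is continuous on $\mathcal Z$, and $g=\psi\circ f$ a.e. Since $H(z)\ll\lambda$, we get $S(\psi(z))=H(z)[f][\psi]=S(z)[\psi]$. ∎

### B.2 Proof of Proposition 3.2: Identifiability

The two models have the same $\pi$, and $K=K'$ a.e. In case 1, Assumption 2.6(a) gives $\theta=\theta'$.

In case 2 we use Hadamard factorization, as [14] does for translation hidden Markov models. For $\xi\in\mathbb C^d$, put
$$F_x(\xi)=R[f]e_\xi(x),\qquad F'_x(\xi)=R'[g]e_\xi(x).$$
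These are Fourier transforms of probability measures on $D$, so they are entire of exponential type. For $x$ outside a null set, $F_x\hat\nu=F'_x\hat\nu'$ on $\mathbb R^d$. Hence the meromorphic function $\Phi=F'_x/F_x$ does not depend on $x$.

Fix $\xi\in\mathbb C^d$. If $F_x(\xi)=0$ for a.e. $x$, then $K(e_\xi\circ f)=PR[f]e_\xi=0$, contrary to completeness. The same argument applies to $F'$. So $\Phi$ is entire and has no zeros.

In one variable, an entire quotient of functions of exponential type has exponential type [15]. By Hadamard's theorem, $\log\Phi$ is linear on every complex line through the origin. Thus $\Phi(\xi)=e^{ic\cdot\xi}$, where $c$ is real because it is a difference of means. Since $F_x\ne0$ on a dense subset of $\mathbb R^d$, $\nu$ is the translate of $\nu'$ by $c$. The medians force $c=0$.

In both cases, $[g]B$ is the one-step kernel of $m'$, so it commutes with $K$. Proposition 3.1 gives $g=\psi\circ f$.

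Finally, suppose $K=P^k=P^{k'}$ with $k\ne k'$, one of which may be infinite. Then $K=KP^{|k-k'|}$, and iterating gives $K(x)=\pi$. By (2), $S$ is constant, contrary to observability. ∎

### B.3 Proof of Theorem 3.3: Reverse data processing

We argue by contradiction using normalized differences, as in the theory of finite mixtures [16]. Here the differences lie in an infinite-dimensional space. The main point is that the commutation equation makes them converge strongly.

If (3) or its uniform version fails, there are models $m_n=(f_n,\theta_n,p_n)\to m$ and $m_n'=(g_n,\theta_n',p_n')$ with
$$\varepsilon_n:=\|g_n-\bar f_n\|_{\pi_n}+|\theta_n'-\theta_n|>0,\qquad \Delta(m_n,m_n')=o(\varepsilon_n),$$
where $\bar f_n=\psi_n\circ f_n$. For part 1, $m_n=m$ and $\psi_n\in\mathcal G$ attains the minimum in $\operatorname{dist}$. For part 2, $\psi_n$ is the identity. We pass to subsequences freely.

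Let $Q_n=[g_n]B_{\theta_n'}$. Since $Q_n$ commutes with $K_n'$,
$$\Gamma_n:=Q_nK_n-K_nQ_n=Q_n(K_n-K_n')-(K_n-K_n')Q_n.\tag{5}$$

**Step 1: $\varepsilon_n\to0$.** We may assume $\theta_n'\to\theta'$ and $p_n'\to p'$. The $\varepsilon_n$ are bounded, so $\|K_n(x)-K_n'(x)\|\to0$ in probability. The channels form a compact subset of $L^1$, so (5) gives $\|\Gamma_n(x)\|\to0$ in probability. Explicitly,
$$\Gamma_n(x)=B_{\theta_n'}(g_n(x))K_n-H_n(f_n(x))Q_n.$$

The maps $z\mapsto H_n(z)Q_n$ are equicontinuous. They take values in the closed convex hull of the channels, which is compact. By Arzelà–Ascoli they converge uniformly to a continuous map $J$. With Lemma A.1, this gives
$$B_{\theta'}(g_n(x))K\to J(f(x))\quad\text{in probability}.\tag{6}$$

Under Assumption 2.6, let $\pi[g_n]\to\mu'$ weakly. Then $\pi Q_n\to\pi':=\mu'B_{\theta'}$ in norm. From $\pi\Gamma_n\to0$ we get $\pi'K=\pi'$. Hence $\pi'=\pi$ and $\theta'=\theta$. By (2) and observability, $z\mapsto B_{\theta'}(z)K$ is injective. Under Assumption 2.7, this injectivity is condition (c).

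In either case the map is a homeomorphism onto its compact image. So (6) shows that $g_n$ converges in probability to some $g$. By Lemma A.1, $[g]B_{\theta'}$ commutes with $K$. Under Assumption 2.7, the same lemma shows that $(g,\theta',p')$ has observed kernel $K$, so $\theta'=\theta$ by Proposition 3.2.

Proposition 3.1 now gives $g=\bar f:=\psi\circ f$ with $\psi\in\mathcal G$. Therefore $\varepsilon_n\to0$. By compactness of $\mathcal G$, we may assume $\psi_n\to\psi$ uniformly on $\mathcal Z$. Since $S$ is bi-Lipschitz, both $\psi$ and $\psi^{-1}$ are Lipschitz.

**Step 2: normalization.** Define
$$v_n=\frac{g_n-\bar f_n}{\varepsilon_n},\qquad \dot B_n=\frac{B_{\theta_n'}-B_{\theta_n}}{\varepsilon_n},\qquad A_n=\frac{Q_n-[\bar f_n]B_{\theta_n}}{\varepsilon_n}.$$
Then
$$A_n(x)=v_n(x)\cdot\int_0^1\nabla B_{\theta_n'}\big(\bar f_n(x)+t\varepsilon_nv_n(x)\big)\,dt+\dot B_n(\bar f_n(x)),\tag{7}$$
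so $\|A_n(x)\|\le C(1+|v_n(x)|)$.

By (5) and Lemma A.2, the $L^2(\pi_n)$ norm of $\|\Gamma_n(\cdot)\|$ is at most $C\Delta(m_n,m_n')$ for large $n$. The kernel $[\bar f_n]B_{\theta_n}$ commutes with $K_n$. Hence
$$\int\|A_nK_n(x)-K_nA_n(x)\|^2\,\pi_n(dx)\to0.\tag{8}$$

We may also assume that $\dot B_n$ converges uniformly to a Lipschitz map $\dot B:D\to L^1$. Under Assumption 2.6, $\dot B=a\cdot\partial_\theta B_\theta$ with $a=\lim(\theta_n'-\theta_n)/\varepsilon_n$. Under Assumption 2.7, this is Lemma B.1 below.

**Step 3: strong convergence of $v_n$.** The map $BK=SB$ is injective and has injective derivative. This follows from observability and the injectivity of $B$ on signed measures. Hence the difference quotients
$$\frac{B(z)K-B(z')K}{|z-z'|},\qquad z\ne z',$$
have compact closure in $L^1$, and this closure does not contain zero. We can therefore choose a finite vector $u$ of bounded functions such that $h=BKu$ satisfies $|h(z)-h(z')|\ge c|z-z'|$ on $D$.

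By Lemma A.1, $h_n=B_{\theta_n'}K_nu$ converges to $h$ in $C^1$. For large $n$ it satisfies the same bound with $c/2$.

On the other side of the commutator, $K_nA_nu=\zeta_n\circ f_n$, where $\zeta_n=B_{\theta_n}R_nA_nu$. Since $R_n$ is a contraction of $L^2(\pi_n)$, Lemma A.2 gives
$$\|\zeta_n\|_{C^1(D)}\le C\|A_nu\|_{\pi_n}\le C'.$$
So $\zeta_n$ converges uniformly to a Lipschitz function $\zeta$.

Applying (8) to $u$ yields
$$\frac{h_n(g_n)-h_n(\bar f_n)}{\varepsilon_n}=\zeta_n(f_n)-\dot B_n(\bar f_n)K_nu+\omega_n,\qquad\|\omega_n\|_{\pi_n}\to0.\tag{9}$$
The lower Lipschitz bound for $h_n$ gives $|v_n|\le C(1+|\omega_n|)$.

The left side of (9) is $v_n$ multiplied by a matrix that converges in probability to $\nabla h(\bar f)$. Since $h$ is $C^2$ with injective derivative, $\nabla h$ has a Lipschitz left inverse $(\nabla h)^+$. Hence $v_n\to w\circ\bar f$ in probability, where
$$w(z)=(\nabla h(z))^+\{\zeta(\psi^{-1}z)-\dot B(z)Ku\},\qquad z\in\mathcal Z.$$
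This field is Lipschitz. Extend it to a bounded Lipschitz field on $\mathbb R^d$. The bound on $|v_n|$, together with $\|\pi_n-\pi\|\to0$, improves the convergence to
$$\|v_n-w\circ\bar f\|_{\pi_n}\to0.\tag{10}$$

**Step 4: the limit equation.** Put $T(z)=w(z)\cdot\nabla B(z)+\dot B(z)$. By (7) and (10), $\|A_n(x)-T(\bar f(x))\|\to0$ in $L^2(\pi_n)$. Then (8), the invariance of $\pi_n$ and Lemma A.1 give $[\bar f]TK=K[\bar f]T$ a.e.

We have $K[\bar f]=[f]S[\psi]=[\bar f]S$. By continuity,
$$T(z)K=S(z)T\quad(z\in\mathcal Z).\tag{11}$$
Integrating against $\mu$ shows that $\mu T$ is invariant for $K$. It has mass zero, so
$$\mu T=0.\tag{12}$$

It follows that $\dot B=0$ and $|\theta_n'-\theta_n|=o(\varepsilon_n)$. Under Assumption 2.6 this is condition (b). Under Assumption 2.7 it is Lemma B.2 below.

**Step 5: the field $w$ generates symmetries.** Now $T=w\cdot\nabla B$. Apply (11) and (12) to an arbitrary bounded function, and use $BK=SB$ and the density condition of Assumption 2.1. For all $\varphi\in C^1(D)$ we obtain
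$$w\cdot\nabla(S\varphi)=S(w\cdot\nabla\varphi)\ \text{ on }\mathcal Z,\qquad \mu(w\cdot\nabla\varphi)=0.\tag{13}$$

Let $\phi_t$ be the flow of $w$. We use uniqueness for the continuity equation with a bounded Lipschitz field [17, Section 8.1]. It states that a weakly continuous curve of probability measures with $\frac{d}{dt}\sigma_t(\varphi)=\sigma_t(w\cdot\nabla\varphi)$ for all test functions $\varphi$ equals $\sigma_0[\phi_t]$.

By (13), the constant curve $\mu$ is such a curve, so $\phi_t$ preserves $\mathcal Z$. By (13) again, so is $t\mapsto S(\phi_t(z))$ for each $z\in\mathcal Z$. Hence $S(\phi_t(z))=S(z)[\phi_t]$, that is, $\phi_t\in\mathcal G$.

**Step 6: the contradiction.** In part 1, $\phi_{\varepsilon_n}\circ\psi_n\in\mathcal G$, and
$$\phi_{\varepsilon_n}\circ\bar f_n=\bar f_n+\varepsilon_nw(\bar f_n)+O(\varepsilon_n^2)$$
uniformly. By (10), $\|g_n-\phi_{\varepsilon_n}\circ\psi_n\circ f\|_\pi=o(\varepsilon_n)$. The minimality of $\psi_n$ and Step 4 give $\varepsilon_n=o(\varepsilon_n)$, a contradiction.

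In part 2, $\mathcal G$ is trivial, so $w=0$ on $\mathcal Z$. Then (10) and Step 4 give the same contradiction.

It remains to prove the openness claims in part 2. If $m_n\to m$, then $S_nB_{\theta_n}=B_{\theta_n}K_n\to BK$ in $C^1$. By the first paragraph of Step 3, $m_n$ is observable for large $n$.

Suppose that infinitely many $m_n$ have a nontrivial symmetry $\chi_n$. Take $g_n=\chi_n\circ f_n$, $\theta_n'=\theta_n$ and $\psi_n=\mathrm{id}$. Then $\varepsilon_n>0$ and $\Gamma_n=0$. Under Assumption 2.6, the argument above used $\Delta$ only to bound $\Gamma_n$. It therefore gives a contradiction here too. ∎

### B.4 Two lemmas for nonparametric noise

In this subsection Assumption 2.7 holds, $m_n=m$ and $\theta_n'=\nu_n\to\nu$. The measure $\dot B_n(z)$ is the translate by $z$ of $\dot\nu_n=(\nu_n-\nu)/\varepsilon_n$.

**Lemma B.1.** *Given (7) and (8), a subsequence of $\dot\nu_n$ converges in $L^1$ to some $\dot\nu$. The translates of $\dot\nu$ are Lipschitz in $L^1$, and $|\hat{\dot\nu}(\xi)|\le C(1+|\xi|)|\hat\nu(\xi)|$ on $\mathbb R^d$.*

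*Proof.* Let $f=z_0$ on a set $E$ with $\pi(E)>0$. By completeness and Hahn–Banach, the measures $\alpha K$ with $d\alpha/d\pi$ bounded are dense in $L^1$. Choose such an $\alpha$ with $\|\alpha K-\pi(\cdot\mid E)\|\le\frac12$.

Then $\beta_n=\alpha K[\bar f_n]$ and $\beta=\alpha K[\bar f]$ are each within $\frac12$ of a point mass. Convolution with any of them is therefore invertible on $L^1$, with inverse of norm at most $2$. Since $\psi_n\to\psi$ uniformly, convolution with $\beta_n$ converges strongly to convolution with $\beta$.

By (8), $\alpha A_nK-\alpha KA_n\to0$ in $L^1$. Substituting (7) and $K=R[f]B$ gives
$$\beta_n*\dot\nu_n=\sigma_{n,0}*\nu+\sum_{i=1}^d\sigma_{n,i}*\partial_i\nu_n+o(1).$$
Here $\sigma_{n,0}=\alpha A_nR[f]$, and the other $\sigma_{n,i}$ come from the first term of (7). All are signed measures on $D$ of bounded norm, because $|\alpha|+|\alpha K|\le C\pi$ and $\|v_n\|_\pi\le1$.

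Pass to weak limits $\sigma_i$. Since $\partial_i\nu_n\to\partial_i\nu$ in $L^1$, the right side converges in $L^1$. So $\dot\nu_n$ converges to the solution $\dot\nu$ of
$$\beta*\dot\nu=\sigma_0*\nu+\sum_i\sigma_i*\partial_i\nu.$$
The right side has Lipschitz translates by Assumption 2.5, and the inverse convolution commutes with translations. The Fourier bound follows from $|\hat\beta|\ge\frac12$. ∎

**Lemma B.2.** *Given (11) and (12), $\dot\nu=0$.*

*Proof.* Since $Ke_\xi=\hat\nu(\xi)R[f]e_\xi$, completeness shows that $\hat\nu$ has no real zeros. Put $\Phi=\hat{\dot\nu}/\hat\nu$. Applying (11) to $e_\xi$ gives
$$\Phi(\xi)\,Se_\xi(z)=T(z)R[f]e_\xi-S(i\xi\cdot w\,e_\xi)(z),\qquad z\in\mathcal Z.$$
Both $Se_\xi(z)$ and the right side are entire of exponential type in $\xi$.

For each complex $\xi$, some $z\in\mathcal Z$ has $Se_\xi(z)\ne0$, because $[f]Se_\xi=K(e_\xi\circ f)$ and $K$ is complete. So $\Phi$ extends to an entire function, of exponential type on each line through the origin. Also $\Phi(0)=0$.

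By (12) and analytic continuation,
$$\Phi(\xi)\,\mu(e_\xi)=-\mu(i\xi\cdot w\,e_\xi).$$
For purely imaginary $\xi$, the function $e_\xi$ is positive, so $|\Phi(\xi)|\le C|\xi|$. For real $\xi$, Lemma B.1 gives $|\Phi(\xi)|\le C(1+|\xi|)$.

Fix a real $\xi$. The entire function $t\mapsto\Phi(t\xi)/t$ has exponential type and is bounded on both axes. By Phragmén–Lindelöf in each quadrant, it is bounded and hence constant. So $\Phi$ is linear, and $\dot\nu=c\cdot\nabla\nu$ with $c=\mu(w)$.

The median constraints give $\int_{\{y_i\le0\}}\dot\nu=0$. This integral is $c_i$ times the $i$-th marginal density of $\nu$ at zero, which is positive. Thus $c=0$. ∎

### B.5 Proof of Proposition 3.4: The cost of subsampling

Choose sets $E_n\subseteq\{|f-z|<1/n\}$ with $0<\pi(E_n)\to0$. Let $g_n=z'$ on $E_n$ and $g_n=f$ elsewhere, keeping the noise and the gap. Then
$$\|g_n-f\|_\pi=(|z-z'|+o(1))\,\pi(E_n)^{1/2}.$$

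The ratios $b(\zeta,\cdot)/\pi$, $\zeta\in D$, are bounded in $L^4(\pi)$. So $\sup_\zeta B(\zeta,E_n)\le C'\pi(E_n)^{3/4}$. Coupling the two chains until their first visit to $E_n$ gives
$$\sup_\zeta\|H_n'(\zeta)-H(\zeta)\|=o(\pi(E_n)^{1/2}).$$
Therefore $\Delta=(\|H(z)-H(z')\|+o(1))\,\pi(E_n)^{1/2}$, and (3) gives the first inequality. The second follows from $H=BP^{k-1}$. ∎

## C Discovery algorithm

### C.1 Proof of Theorem 4.1: Oracle inequality

We use Bernstein's inequality for stationary uniformly ergodic chains [18, Section 3]. For $0\le a\le1$, it gives
$$\mathbb P\Big(\Big|\sum_{t<n}a(Y_t)-n\pi(a)\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{n\pi(a)+y}\Big),$$
where $c$ depends only on $\rho$.

Put
$$a_i(x)=1-\int\sqrt{K(x,y)K_i(x,y)}\,\lambda(dy),\qquad \Lambda_i=\sum_{t=1}^n\log\frac{K_i}{K}(Y_{t-1},Y_t).$$
Since $(1-a)e^a\le1$, successive conditioning gives $\mathbb E\exp\{\Lambda_i/2+\sum_{t<n}a_i(Y_t)\}\le1$.

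Combine Markov's inequality, Bernstein's inequality and a union bound. With probability at least $1-3e^{-x}$, for all $i$,
$$\frac{\Lambda_i}2+\sum_{t<n}a_i(Y_t)\le\ell_i+x,\qquad \sum_{t<n}a_i(Y_t)\ge\frac n2\pi(a_i)-\kappa_0(\ell_i+x),$$
where $\kappa_0$ depends only on $\rho$.

Take $\kappa=2+2\kappa_0$. On this event, the selected index $\hat\imath$ and any fixed $i$ satisfy
$$n\pi(a_{\hat\imath})\le-\Lambda_{\hat\imath}+\kappa\ell_{\hat\imath}+\kappa x\le-\Lambda_i+\kappa\ell_i+\kappa x.$$
Integrating the tail gives $\mathbb E\,\pi(a_{\hat\imath})\le\mathrm{KL}(K\|K_i)+\kappa(\ell_i+3)/n$.

Revealing the gap and the hidden path can only increase relative entropy. By the chain rule and stationarity,
$$\mathrm{KL}(K\|K_i)\le\mathrm{KL}(p\|p_i)+\bar k\,\mathrm{KL}(P\|P_i).$$
Finally, $\Delta(m,m_i)^2\le8\pi(a_i)$, and (3) completes the proof. ∎

### C.2 Proof of Corollary 4.2: The fully observed rate

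**Part 1.** In both families, $\pi\le C\nu_0$ and
$$\mathrm{KL}(P\|P')\le C\big(\|f-g\|_{\nu_0}^2+|\theta-\theta'|\big).$$
For the Gaussian family this follows from the explicit formula. In the analytic family, likelihood ratios are bounded, so relative entropy is at most a multiple of the squared Hellinger distance.

We take the product of three lists, with equal weights.

- *Mechanisms.* Take an $r_n$-net of $\mathcal F$ in $L^2(\nu_0)$. A Hölder ball on $\mathbb R^q$ has $\varepsilon$-entropy $O(\varepsilon^{-q/s})$ under a law with exponential tails [19, Corollary 2.7.4]. There are finitely many parent sets, so the net has log-size $O(nr_n^2)$.
- *Noise.* Take a $1/n$-net of $\Theta$. Its log-size is at most a power of $\log n$. For the analytic family, use piecewise Taylor polynomials of degree $O(\log n)$ on a cube of side $O(\log n)$.
- *Gaps.* Let $J=\lceil\log^2n\rceil$. For each $p$, include the law $p'$ proportional to $\lceil n^2p(j)\rceil/n^2$ for $j\le J$ and to $2^{-j}/n^2$ for $j>J$. There are at most $(n^2+1)^J$ such laws, and on $\mathcal M$,
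$$\mathrm{KL}(p\|p')\le\frac{J+1}{n^2}+\sum_{j>J}p(j)(j+2\log n)=O(1/n).$$

Theorem 4.1 now gives part 1.

**Part 2.** Each $\tau_{ij}$ is $1$-Lipschitz in $L^2(\gamma)$, and $\gamma\le C\pi$. A wrong graph therefore requires $\|\hat f-f\|_\pi\ge c\tau$, and Markov's inequality applies.

For a deterministic gap, use the gap list $\delta_1,\dots,\delta_n$. We claim that $\Delta(m,m')$ is bounded away from zero over models with a deterministic gap $k'\ne k$. Otherwise (3) and Lemma A.1 would give $P^k=P^{k'}$ for some $k'\ne k$, possibly infinite, which Appendix B.2 excludes. The bound on $\mathbb E\Delta^2$ in Theorem 4.1 finishes the proof.

**Part 3.** Uniformity follows from Theorem 3.3(2).

For the lower bound, choose $q$ coordinates containing the parents of the first variable. Divide the unit cube in these coordinates into $N\asymp h^{-q}$ cells of side $h\asymp n^{-1/(2s+q)}$. On each cell, either leave $f_1$ unchanged or add a smooth bump of height $bh^s$. For small $b$ and large $n$, all these models lie in $\mathcal U\cap\mathcal M$.

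The Varshamov–Gilbert bound gives $2^{N/8}$ of them at pairwise $L^2(\gamma)$ distance at least $cbh^s$. The relative entropy between their complete paths is at most $C+Cn\bar kb^2h^{2s}$. The first term covers the initial laws, which are Gaussian mixtures with a common covariance and means in $D$.

For small $b$, this is a small multiple of $N$. Fano's inequality [20, Chapter 2] and $\gamma\le C\pi$ give risk at least $c'h^{2s}\asymp r_n^2$. ∎

## D Examples

### D.1 Proof of Proposition 5.1: Recurrent networks

**Part 1.** Let $E$ be the set in the hypothesis. Let $\sigma\ne0$ be a signed measure with a real-analytic density. Then $\sigma(E')\ne0$ for some Borel $E'\subseteq E$. The set $f(E')$ is Borel by the Lusin–Souslin theorem, and its preimage is $E'$. So $\sigma[f]\ne0$. It follows that $\sigma P=\sigma[f]*\nu$ is again nonzero with an analytic density.

By induction, $\sigma P^{k-1}[f]\ne0$ and $\sigma K\ne0$. Taking $\sigma=B_{\nu'}(z)-B_{\nu'}(z')$ proves Assumption 2.7(c) and the injectivity of $S$. Taking $\sigma=\xi\cdot\nabla B(z)$ proves that $S$ has injective derivative. Compactness gives Assumption 2.2.

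For completeness, let $Pu=0$ a.e. The analytic function $z\mapsto\int u(y)\nu(y-z)\,dy$ vanishes on $\mathcal Z$, hence on $\mathbb R^d$. By Wiener's theorem, the translates of $\nu$ span a dense subspace of $L^1$, so $u=0$ a.e. Iterating gives the claim for $K=P^k$.

**Part 2.** In both families, $z\mapsto b(z,\cdot)/\pi$ is smooth into $L^2(\pi)$. The map $F(z)=dS(z)/d\mu\in L^2(\mu)$ is its image under a linear contraction. By part 1, $F$ is a smooth embedding.

A symmetry satisfies $F(\psi(z))=F(z)\circ\psi^{-1}$, and composition with $\psi^{-1}$ is unitary on $L^2(\mu)$. So $\psi$ is a smooth isometry of the polytope for the Riemannian metric induced by $F$. In particular, it permutes the vertices and the edges.

Suppose $\psi$ fixes every vertex. Its derivative at a vertex is a linear isometry preserving each edge ray, so it is the identity. Then $\psi$ fixes the short geodesics from that vertex into the interior, and these cover an open set. An isometry of a connected manifold that fixes an open set is the identity. Hence the action on vertices is faithful.

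Finally, symmetries preserve $\|S(z)-\mu\|$, which gives the last claim. ∎

### D.2 Proof of Proposition 5.2: Arbitrary graphs

Openness is Theorem 3.3(2).

For density, approximate $f$ in probability by a step function that respects the graph. Use a finite product partition of $\mathbb R^d$ into rectangles $E_\alpha$, with at least two intervals on each axis. The value $z_\alpha$ on $E_\alpha$ has coordinates $z_{\alpha,j}=a_{j,\alpha_{\mathrm{pa}(j)}}$, where $a$ is a free finite vector.

Let $\tilde P_{\alpha\beta}=B_\Sigma(z_\alpha,E_\beta)$, let $\tilde\mu$ be its invariant vector, and put $\tilde R=\sum_jp(j)\tilde P^{j-1}$. These are real-analytic in $(a,\Sigma)$ over all real $a$ and all positive definite $\Sigma$ of the allowed form. For $\tilde R$, this uses the locally uniform spectral gap of the positive matrix $\tilde P$.

None of the following analytic functions vanishes identically.

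- $z_\alpha-z_\beta$ for $\alpha\ne\beta$. This holds because every variable is its own parent.
- $\det\tilde R$. The self-loops allow $z_\alpha\in\operatorname{int}E_\alpha$ for all $\alpha$. As $\Sigma\to0$, we have $\tilde P\to I$ and hence $\tilde R\to I$.
- $\tilde\mu_\alpha-\tilde\mu_\beta$ for $\alpha\ne\beta$. Take $f$ constant with value in $\operatorname{int}E_\alpha$, and let $\Sigma\to0$.

So all of them are nonzero for almost every $(a,\Sigma)$. We can reach such a point by an arbitrarily small perturbation, keeping $z_\alpha\in D$ and $\Sigma\in\Theta$.

At this point, $S(z)$ is carried by the distinct atoms $z_\alpha$, with weight vector $(B(z,E_\beta))_\beta\,\tilde R$. The map $z\mapsto(B(z,E_\beta))_\beta$ is bi-Lipschitz on $D$. Indeed, for each $j$, a partial sum of its entries is a Gaussian distribution function of $z_j$ alone, with nonzero derivative. Since $\tilde R$ is invertible, the model is observable.

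A symmetry permutes the atoms and preserves their masses $\tilde\mu_\alpha$. These masses are distinct, so the symmetry is the identity. ∎
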